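# A Half-Exponential Growth Threshold for Least Squares Identification of Linear Systems with Nonlinear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies least squares identification of a linear system from one trajectory, generated by an arbitrary causal policy plus i.i.d. excitation. Consistency is known when the trajectory is bounded. We determine, for every controllable system, exactly how fast the trajectory may grow. Suppose states and inputs are of size at most $b(t)$, and let $E(t)=t\,b(t)^2$. With one input, least squares is consistent under all policies if and only if $E$ is subexponential. With two or more inputs, this holds if and only if the composition $E\circ E$ is subexponential. The result follows from a non-asymptotic error bound and a matching construction. For $b(t)=t^\alpha$, the worst-case multi-input error has order $T^{-1/(2+4\alpha)}\sqrt{\log T}$, and for smooth noise no estimator improves the exponent. Lastly, we show that refitting the state matrix on an initial segment of the data restores consistency under all subexponential growth.

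## 1. Introduction

This paper concerns the identification of $x_{t+1}=A_*x_t+B_*u_t+w_t$ from a single trajectory with inputs
$$u_t=\pi_t(x_0,u_0,\dots,x_{t-1},u_{t-1},x_t)+\eta_t. \tag{1}$$
The excitation $\eta_t$ is i.i.d., and the policies $\pi_t$ are arbitrary.

Li et al. (2023) proved that one hypothesis on the policies suffices. If states and inputs stay below a constant $b$, the least squares error is $\tilde O(b/\sqrt T)$. Many closed loops have no constant bound, because references drift, gains are raised, or constraints are relaxed as learning proceeds. Substituting a growing bound $b(T)$ into their result gives consistency only for growth slower than $\sqrt T$. On the other hand, the familiar failures of least squares in fully excited linear systems involve exponential growth (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). This gap leads to the following questions.

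*Questions: how fast may the trajectory grow before i.i.d. excitation stops being enough for least squares? For which systems is the factor $b$ in the error bound real?*

**Contributions.** Let $b(t)$ bound the trajectory at time $t$, and let $E(t)=t\,b(t)^2$. Our main result holds for every controllable system with $m$ inputs and all bounded, nondegenerate noise laws. Least squares is consistent under all policies of growth $O(b(t))$ if and only if
$$\log E(t)=o(t)\quad(m=1),\qquad\qquad \log E(E(t))=o(t)\quad(m\ge2).$$
The multi-input threshold is thus *half-exponential*: it is the growth of a function whose second iterate is exponential. It lies above every $e^{(\log t)^p}$ and below every $e^{t^\beta}$.

The reason is that, with several inputs, a trajectory of length $T$ may be worth only $E^{-1}(T)$ samples for estimating $A_*$. We prove an error bound in terms of this effective length, together with matching lower bounds. With one input there is no such loss, and the factor $b$ disappears. Lastly, we give a two-stage estimator that is consistent for every system under all subexponential growth.

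**Related works.** The closest results fall into three groups.

*Closed-loop identification.* Non-asymptotic bounds are available for random inputs (Simchowitz et al., 2018), perturbed linear policies (Dean et al., 2019; Faradonbeh et al., 2020), and nonlinear policies with bounded trajectories (Li et al., 2023; Musavi et al., 2026). Siriya et al. (2024) allow subexponentially growing states, with bounded inputs and an excitation condition. Chen and Guo (1986) treat general feedback with possibly diminishing dither when the average signal energy grows like a small power of $T$. These are all sufficient conditions. We know of no earlier necessary and sufficient growth condition.

*Bias under adaptive designs.* Lai and Wei (1982) proved consistency when the smallest eigenvalue of the Gram matrix dominates the logarithm of the largest. They also showed by example that this condition cannot be dropped. Khamaru et al. (2021) and Lattimore (2023) give related lower bounds. Our constructions borrow a mechanism from these examples and from explosive autoregressions: past noise is stored in a near-collinearity of the regressors. Here this must be done through a prescribed system, against persistent excitation, and within a growth budget.

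*One input versus several.* Transferring excitation through a polynomial identity is classical (Lai and Wei, 1986; Chen and Guo, 1986), and our single-input proof starts this way. Our dichotomy parallels the fact that stabilizing gains form a bounded set for controllable single-input systems, but need not for multi-input systems (see Bu et al., 2019).

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for coordinate vectors, and $u_{t,i}$ for the $i$th entry of $u_t$. Scalar sequences indexed by time are treated as vectors with inner product $\langle\cdot,\cdot\rangle$. For a polynomial, $\|p\|_1$ is the sum of the absolute values of its coefficients. Positive constants $c,C$ may change from line to line. They may depend on the system and the noise laws, but not on $T$ or $\delta$.

## 2. Problem formulation

Consider
$$x_{t+1}=\theta_*z_t+w_t,\qquad \theta_*=(A_*,B_*),\qquad z_t=(x_t,u_t)\in\mathbb R^{n+m},$$
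with deterministic $x_0$ and measurable policies (1). Write $\tilde u_t=u_t-\eta_t$. The least squares estimator (LSE) and the Gram matrix are
$$\hat\theta_T=(\hat A_T,\hat B_T)\in\arg\min_\theta\sum_{t=1}^T\|x_{t+1}-\theta z_t\|^2,\qquad V_T=\sum_{t=1}^Tz_tz_t^\top .$$
We keep the noise model of Li et al. (2023) throughout.

**Assumption 2.1 (Noises).** The sequences $\{w_t\}$ and $\{\eta_t\}$ are independent of each other. Each is i.i.d., bounded and zero mean, with positive definite covariance.

Their boundedness assumption is replaced by the following notion.

**Definition 2.2 (Growth envelope).** An *envelope* is a nondecreasing sequence of positive integers $b(1),b(2),\dots$. A policy is *$b$-admissible* if, for some constant $R$, almost surely (a.s.) $\|z_t\|\le R\,b(t)$ for all $t\ge1$. The *energy* and the *effective length* are
$$E(t)=t\,b(t)^2,\qquad \tau(T)=\min\{s\ge1:E(s)\ge T\}.$$

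Notice that $\tau(T)\le T$, $\tau(T)\to\infty$, and $\tau(E(s))=s$. For an integer $R$ we have $R^2E(s)\le E(R^2s)$. Hence replacing $b$ by $Rb$ decreases $\tau$ by a factor of at most $R^2$. Envelopes in examples are rounded up to integers.

**Example 1 (Fixed constraints).** A controller that enforces bounded constraints has a constant envelope $b$, and $\tau(T)=\lceil T/b^2\rceil$.

**Example 2 (Polynomial growth).** Tracking a polynomial reference, or widening the constraints polynomially, gives $b(t)=t^\alpha$ and $\tau(T)\asymp T^{1/(1+2\alpha)}$.

For a fixed system, past disturbances are functions of past states and inputs. A policy may therefore use them, as in equation (1) of Li et al. (2023). Our lower bounds for the LSE use this freedom.

## 3. System identification error bounds

We first state the upper bound, then the lower bounds, and then the resulting threshold.

**Theorem 3.1 (Estimation error bound).** *Suppose $\|z_t\|\le b(t)$ a.s. for all $t\ge1$. Let $0<\delta<1/3$ and $L=\log(b(T)/\delta)$.*

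*(a) For any system, if $T\ge CL$ and $\tau(T)\ge C\log(T/\delta)$, then with probability at least $1-\delta$,*
$$\|\hat A_T-A_*\|\le C\sqrt{\frac{L}{\tau(T)}},\qquad \|\hat B_T-B_*\|\le C\sqrt{\frac LT}.$$

*(b) If $m=1$, $(A_*,B_*)$ is controllable and $T\ge CL$, then with probability at least $1-\delta$,*
$$\|\hat\theta_T-\theta_*\|\le C\sqrt{L/T}.$$

*In (a), $C$ depends only on $n$, $m$ and the noise laws. In (b), it also depends on $\theta_*$.*

**Theorem 3.2 (Lower bounds).** *Let $(A_*,B_*)$ be controllable with $m\ge2$.*

*(a) Let $b$ be unbounded with $\log b(t)=o(t)$. Suppose that, for some $\varepsilon>0$, $b(E(s))\ge b(s)^{1+\varepsilon}$ for all $s$ in an infinite set $\mathcal S$. Then there are a $b$-admissible policy, a constant $c>0$, and $s_1<s_2<\cdots$ in $\mathcal S$ such that, with $T_k=E(s_k)$, a.s.*
$$\|\hat\theta_{2T_k}-\theta_*\|\ge c\sqrt{\frac{\log b(T_k)}{\tau(T_k)}}\quad\text{for all large }k.$$

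*(b) Suppose $w_t$ has a density $\varphi$ such that $\int\sqrt{\varphi(w)\varphi(w-h)}\,dw\ge1-J\|h\|^2$ for some $J$ and all $h$. For every $b$ and $T$, there are a second system $\theta'$ and a time-varying linear policy with the following properties. Both systems satisfy $\|z_t\|\le Cb(t)$. Every estimator using the data up to $x_{T+1}$ has error at least $c/\sqrt{\tau(T)}$ with probability at least $1/4$ under one of them. This holds even if the estimator knows the policy and the excitation.*

The condition in (b) holds, for example, when the coordinates of $w_t$ are independent with density $\cos^2(\pi w/2)$ on $[-1,1]$.

**Theorem 3.3 (Growth threshold).** *Let $(A_*,B_*)$ be controllable and let $b$ be any envelope. Then $\hat\theta_T\to\theta_*$ a.s. under every $b$-admissible policy if and only if*
$$\begin{cases}\log E(t)=o(t),& m=1,\\ \log E(E(t))=o(t),& m\ge2.\end{cases}$$
*When the condition fails, there is a $b$-admissible policy under which $\hat\theta_T$ does not converge to $\theta_*$ even in probability.*

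Firstly, consider a constant envelope. Theorem 3.1(a) gives $b\sqrt{\log(b/\delta)/T}$, which is the dependence found by Li et al. (2023). By Theorem 3.2(b), with smooth noise the factor $b$ is unavoidable near every controllable multi-input system. By Theorem 3.1(b), it can be removed for every controllable single-input system.

Secondly, suppose $\log E(t)=o(t)$. Then $\log T\le\log E(\tau(T))=o(\tau(T))$. So Theorem 3.1 applies to the envelope $Rb$ with $\delta=T^{-2}$ for all large $T$. By the Borel–Cantelli lemma, every $b$-admissible policy satisfies, a.s.,
$$\|\hat A_T-A_*\|^2=O\Big(\frac{\log E(T)}{\tau(T)}\Big),\qquad \|\hat B_T-B_*\|^2=O\Big(\frac{\log E(T)}T\Big). \tag{2}$$
For controllable single-input systems, $T$ replaces $\tau(T)$.

Lastly, the table lists the resulting rates for controllable systems. By Theorem 3.2(a), each rate in the last column is attained along a sequence of times by some admissible policy.

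| $b(t)$ | Li et al. with $b=b(T)$ | $m=1$, upper bound | $m\ge2$, exact worst case |
|---|---|---|---|
| $t^\alpha$, $\alpha>0$ | $T^{\alpha-1/2}\sqrt{\log T}$ | $T^{-1/2}\sqrt{\log T}$ | $T^{-1/(2+4\alpha)}\sqrt{\log T}$ |
| $e^{(\log t)^2}$ | diverges | $T^{-1/2}\log T$ | $e^{-\sqrt{(\log T)/8}}\log T$ |
| $e^{t^\beta}$, $0<\beta<1$ | diverges | $T^{(\beta-1)/2}$ | $T^{\beta/2}(\log T)^{-1/(2\beta)}$ |

In the last row, the multi-input error is unbounded although the growth is subexponential.

### 3.1 Proof of Theorem 3.1

The proof uses the fact that a predictable signal cannot cancel fresh noise, even when the coefficients are chosen in hindsight.

**Lemma 3.4 (Supportive lemma).** *Let $\xi_t$ be i.i.d., bounded, zero-mean vectors with positive definite covariance. Suppose $\xi_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t-1}$ for a filtration $\{\mathcal G_t\}$. Let $h_t$ be $\mathcal G_{t-1}$-measurable vectors. Fix $\varrho>0$ and $\delta\in(0,1)$, and put*
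$$\Lambda=\log\frac{e+\varrho^{-1}\sum_{t\le T}\|h_t\|^2}{\delta}.$$
*With probability at least $1-\delta$, the following hold simultaneously for all $\nu,\mu$:*

*(i)* $\ \big|\sum_{t\le T}(\nu^\top\xi_t)(\mu^\top h_t)\big|\le C\sqrt\Lambda\,\|\nu\|\big(\varrho\|\mu\|^2+\sum_{t\le T}(\mu^\top h_t)^2\big)^{1/2}$;

*(ii) if $T\ge C\Lambda$, then* $\ \varrho\|\mu\|^2+\sum_{t\le T}(\nu^\top\xi_t+\mu^\top h_t)^2\ge cT\|\nu\|^2$.

*The constants depend only on the dimensions and the law of $\xi_t$.*

Appendix A contains the proof. In our applications, the filtration reveals the noises in the order $\eta_0,w_0,\eta_1,w_1,\dots$.

**Preparations.** Let $\Delta^\top$ be a row of $\hat\theta_T-\theta_*$. Let $\epsilon_t$ be the corresponding entry of $w_t$, and put $f_t=\Delta^\top z_t$. The normal equations state that
$$\langle y,f\rangle=\langle y,\epsilon\rangle\quad\text{whenever } y_t=\lambda^\top z_t \text{ for } 1\le t\le T. \tag{3}$$
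Here $\lambda$ may depend on the whole trajectory. Taking $y=f$ gives $\|f\|^2=\langle f,\epsilon\rangle$, so $\|f\|\le\|\epsilon\|$. Combining this identity with Lemma 3.4(i) shows that, with probability at least $1-\delta$,
$$V_T\succeq\varrho I\ \Longrightarrow\ \Delta^\top V_T\Delta=\|f\|^2\le C\log\frac{e+\varrho^{-1}\operatorname{tr}V_T}{\delta}\quad\text{for every row}. \tag{4}$$
Splitting $\delta$ among a fixed number of events only changes constants.

**Part (a).** Write $\lambda=(\lambda_x,\lambda_u)$ and $Q=\lambda^\top(V_T+I)\lambda$. Apply Lemma 3.4(ii) with $\xi_t=\eta_t$, $h_t=(x_t,\tilde u_t)$ and $\varrho=1$. This gives
$$Q\ge cT\|\lambda_u\|^2\quad\text{for all }\lambda.$$

To control $\lambda_x$, we use only the first $s=\tau(T)-1$ samples, whose total energy is at most $E(s)<T$. Apply the lemma on this horizon with $\xi_t=w_{t-1}$, $h_t=x_t-w_{t-1}$ and $\varrho=1$. Here $\Lambda\le C\log(T/\delta)$, so
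$$cs\|\lambda_x\|^2\le\|\lambda_x\|^2+\sum_{t\le s}(\lambda_x^\top x_t)^2\le2Q+2E(s)\|\lambda_u\|^2\le CQ.$$
Since $\tau(T)$ exceeds a large constant, the identity matrix in $Q$ can be absorbed. Thus
$$V_T\succeq c\,\operatorname{diag}\big(\tau(T)I_n,\ TI_m\big). \tag{5}$$
Now use (4) with $\varrho=c\,\tau(T)$. Since $T\le\tau(T)b(T)^2$, we have $\varrho^{-1}\operatorname{tr}V_T\le Cb(T)^4$. Hence $\Delta^\top V_T\Delta\le CL$, and (5) gives both bounds.

**Part (b).** By (4) with $\varrho=cT$, it suffices to show $V_T\succeq cTI$. Put $\Lambda=\log(Tb(T)/\delta)$. The hypothesis makes $\Lambda/T$ as small as we wish. Let $\|\lambda\|=1$ and $y_t=\lambda^\top z_t$. All constants and events below are independent of $\lambda$.

Let $q$ be the forward shift and $a(\zeta)=\det(\zeta I-A_*)$. The dynamics give
$$a(q)y_t=p(q)u_t+G(q)w_t,$$
where $G(\zeta)=\lambda_x^\top\operatorname{adj}(\zeta I-A_*)$ and $p=\lambda_ua+GB_*$. If $p=0$, then $\lambda_u=0$ and $\lambda_x^\top A_*^iB_*=0$ for all $i$. Controllability excludes this, so $\|p\|_1\ge c$ by compactness.

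Factor $p=\kappa p_0p_1$. Here $p_0$ is monic and carries the roots of modulus at most $2$, and $p_1=\prod_i(1-\zeta/\zeta_i)$ carries the other roots. Both factors are real, and $\|p_0\|_1\|p_1\|_1\le3^n$. Hence $|\kappa|\ge c$.

On $|\zeta|\le3/2$ we have $|1/p_1|\le4^n$. So the $i$th Taylor coefficient of $1/p_1$ has modulus at most $4^n(2/3)^i$. Let $\Phi$ be its Taylor polynomial of degree $D=\lceil3\Lambda\rceil$, and let $\Psi=1-\Phi p_1$. Then $\|\Phi\|_1\le C$ and $\|\Psi\|_1\le C/(Tb(T))$.

Put $T'=T-D-2n\ge T/2$. For $1\le t\le T'$,
$$v_t:=p_0(q)u_t=\underbrace{\kappa^{-1}\Phi(q)a(q)y_t}_{Y_t}-\underbrace{\kappa^{-1}\Phi(q)G(q)w_t}_{W_t}+\Psi(q)p_0(q)u_t. \tag{6}$$
No time index here exceeds $T$. We have $\|Y\|\le C\|y\|$ and $\|W\|\le C\sqrt T$, and the last term has modulus at most $C/T$. In particular, $\|v\|\le C(\|y\|+\sqrt T)$.

Let $k=\deg p_0$ and $\bar\eta_t=\eta_{t+k}$. Since $p_0$ is monic, $v_t=\bar\eta_t+\mu^\top h_t$ with $h_t=(\tilde u_{t+k},u_{t+k-1},\dots,u_t)$ and $\|\mu\|\le3^n$. Apply Lemma 3.4 with $\varrho=1$ for each $k\le n$, using (ii) for $\|\bar\eta\|^2$ and (i) for the cross term. We obtain
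$$\langle\bar\eta,v\rangle\ge cT-C\sqrt\Lambda\,(\|v\|+\sqrt T).$$

Next, condition on $\{w_t\}$ and apply Hoeffding's inequality. With probability at least $1-\delta$,
$$\Big\|\sum_{t\le T'}\eta_{t+k}w_{t+i}\Big\|\le C\sqrt{T\Lambda}\quad\text{for all }k\le n,\ i\le D+n.$$
Hence $|\langle\bar\eta,W\rangle|\le C\sqrt{T\Lambda}$, and (6) gives $\langle\bar\eta,v\rangle\le C\sqrt T\|y\|+C\sqrt{T\Lambda}$.

Comparing the two bounds yields $cT\le C\sqrt T\|y\|+C\sqrt{T\Lambda}$. Since $\Lambda/T$ is small, $\|y\|^2\ge cT$. ∎

### 3.2 Proof of Theorem 3.2

**Preparations.** We use the normal form of Brunovský (1970). For a controllable pair, there are invertible $P,S$ and a matrix $F$ with the following property. In the coordinates $Px$ and $S(u-Fx)$, the system is a direct sum of $\operatorname{rank}B_*$ chains of unit delays. Each chain is driven by its own input, and the remaining inputs have no effect.

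This change preserves (1), Assumption 2.1, admissibility, and the condition on $\varphi$. By the normal equations, it multiplies the LSE error by fixed invertible matrices. We therefore work in these coordinates in all lower bound proofs. In particular, $A_*^n=0$.

If $m\ge2$, number the inputs so that some chain is not driven by input 1. A coordinate vector $\psi$ of that chain satisfies $\psi^\top A_*^iB_*e_1=0$ for all $i\ge0$. For $K\ge1$, put $A_K=A_*+KB_*e_1\psi^\top$. When a power of $A_K$ is expanded, every product with two factors $B_*e_1\psi^\top$ vanishes. Thus $A_K$ is nilpotent, and
$$A_K^n=0,\qquad\|A_K^i\|\le CK,\qquad\psi^\top A_K^i=\psi^\top A_*^i. \tag{7}$$

Our policies are *idle*, meaning $u_t=\eta_t$, except during widely separated episodes. There is a constant $C_0$ such that $\|z_t\|\le C_0$ whenever the policy is idle on $[t-n,t]$. Call a time $s$ *quiet* if the policy is idle on $[s-2n,s]$ and $\sum_{t\le s}\|z_t\|^2\le2C_0^2s$ a.s. After finitely many episodes with deterministic bounds, all sufficiently late times are quiet.

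**Lemma 3.5 (A multi-input episode).** *Let $m\ge2$ and fix $\varepsilon>0$. Consider a sequence of integer triples $(s,K,N)$, and put $T=2sK^2$. Suppose*
$$s,K\to\infty,\qquad N\ge\varepsilon\log K,\qquad N=o(T).$$
*If $s$ is quiet, there is an episode on $(s,T]$ such that*
$$\|z_t\|\le CK\quad(s<t\le T/2),\qquad\|z_t\|\le CK3^N\quad(T/2<t\le T+n),$$
*and $\|\hat\theta_T-\theta_*\|\ge c\sqrt{N/s}$ with probability $1-o(1)$. The constants may depend on $\varepsilon$. The constants and the $o(1)$ term do not depend on the earlier episodes.*

We prove this lemma in Section 3.4.

**Part (a).** For $s\in\mathcal S$, take
$$K=b(s),\qquad T=2E(s),\qquad N=\Big\lfloor\log_3\frac{b(E(s))}{b(s)}\Big\rfloor.$$
The hypotheses give $N\asymp\log b(E(s))\ge\log K$ and $N=o(T)$, so Lemma 3.5 applies.

Choose $s_k\in\mathcal S$ recursively so that each $s_k$ is quiet and its episode fails with probability at most $2^{-k}$. The resulting policy is admissible, because $K=b(s)$, $K3^N\le b(T/2)$, and $b$ is nondecreasing. Since $\tau(E(s_k))=s_k$, the Borel–Cantelli lemma gives the claim.

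**Part (b).** Let $s=\tau(T)$ and $K=b(s)$. The policy is idle up to time $s$ and uses $u_t=Ke_1\psi^\top x_t+\eta_t$ afterwards. For a small constant $c_0$, set
$$\lambda=(\psi,-e_1/K),\qquad\theta'=\theta_*+h\lambda^\top,\qquad\|h\|=c_0/\sqrt s.$$
For small $c_0$, the matrices $A_*$ and $A_*+h\psi^\top$ are uniform contractions in a common norm. So $\|z_t\|\le C$ for $t\le s$ under both systems.

For $t>s$, we have $\lambda^\top z_t=-\eta_{t,1}/K$. The two closed loops then differ only by a bounded disturbance, and (7) gives $\|z_t\|\le CK\le Cb(t)$ for both.

The Hellinger affinity of the two laws of the data is
$$\mathbb E_{\theta_*}\prod_{t=0}^T\sqrt{\frac{\varphi(w_t-h\lambda^\top z_t)}{\varphi(w_t)}}\ \ge\ 1-CJ\|h\|^2\Big(s+\frac T{K^2}\Big)\ \ge\ 1-CJc_0^2.$$
The first inequality follows by conditioning successively and using the deterministic bounds on $|\lambda^\top z_t|$. The second uses $T\le sK^2$.

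For small $c_0$, the affinity exceeds $0.9$, so the total variation distance is below $1/2$. Every test between the two systems then errs with probability at least $1/4$ under one of them. Since $\|\theta'-\theta_*\|\ge\|h\|$, the claim follows. ∎

### 3.3 Proof of Theorem 3.3

We need one more construction, which is given in Section 3.5.

**Lemma 3.6 (A single-input episode).** *Let $m=1$ and $0<\varepsilon\le1$. Let $s$ be quiet, $N=\lfloor\varepsilon s/2\rfloor$, and $T=s+1+N$. There is an episode on $(s,T]$ such that $\|z_t\|\le C7^N$ for $s<t\le T+n$, and $\|\hat\theta_T-\theta_*\|\ge c\varepsilon$ with probability $1-o(1)$ as $s\to\infty$. These bounds are uniform over the earlier episodes.*

**Sufficiency.** For $m=1$, use (2) with $T$ in place of $\tau(T)$. For $m\ge2$, the condition implies $\log E(t)=o(t)$, so (2) holds. Moreover,
$$\log E(T)\le\log E\big(E(\tau(T))\big)=o(\tau(T)),$$
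so both errors tend to zero.

**Necessity, Case 1: when $\log b(t)\ne o(t)$.** For some $\varepsilon\in(0,1]$, we have $b(s)\ge e^{\varepsilon s}$ for infinitely many $s$. For these $s$, let $N=\lfloor\varepsilon s/2\rfloor$.

If $m=1$, use Lemma 3.6 and note that $7^N\le b(s)$. If $m\ge2$, use Lemma 3.5 with $K=s$ and note that $K3^N\le b(s)$ for large $s$. Concatenate sufficiently sparse episodes as in Section 3.2.

**Necessity, Case 2: when $\log b(t)=o(t)$.** The condition can now fail only if $m\ge2$. Since
$$\log E(E(s))=\log E(s)+2\log b(E(s)),$$
its failure means that $\log b(E(s))\ge\varepsilon s$ on an infinite set, for some $\varepsilon>0$. Then $b$ is unbounded, and $b(E(s))\ge b(s)^2$ for all large $s$ in this set. Theorem 3.2(a) gives an error of at least $c\sqrt\varepsilon$.

In both cases, the error a.s. eventually exceeds a positive constant along a deterministic sequence of times. This rules out convergence in probability. ∎

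### 3.4 Proof of Lemma 3.5

The idea is as follows. Input 2 carries geometrically growing pulses. Input 1 carries the same pulses, multiplied by a number whose ternary digits record the signs of past noise. In hindsight, one combination of the regressors then predicts $N$ noise averages. This biases the estimate of $B_*$ by about $\sqrt{N/T}$. A feedback gain $K$ turns that bias into an error $K$ times larger in $A_*$.

**The episode.** Let $\mathcal P$ be the set of multiples of $n+1$ in $(s+n,T]$. Let $I_0$ consist of its elements up to $T/2$. Split the rest into consecutive blocks $I_1,\dots,I_N$ of a common size $\ell$, leaving fewer than $N$ points unused. Then $|I_0|\asymp N\ell\asymp T$. For a sequence $a$, write
$$[a]_j=\ell^{-1/2}\sum_{t\in I_j}a_t.$$

Let $\epsilon_t=w_{t,1}$, and let $\sigma_j\in\{\pm1\}$ be the sign of $[\epsilon]_j$, with $\sigma_j=1$ at zero. Define
$$g_j=\sum_{1\le i<j}\sigma_i3^{-i},\qquad\gamma=g_{N+1},\qquad D_j=3^j(\gamma-g_j).$$
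Then $|\gamma|\le1/2$, $|D_j-\sigma_j|\le1/2$, and $|D_N|=1$. For $s<t\le T$, use
$$u_t=Ke_1\psi^\top x_t+r_t+\eta_t,\qquad r_t=\begin{cases}M3^j(g_je_1+e_2),&t\in I_j,\ j\ge1,\\0,&\text{otherwise}.\end{cases}$$
The policy is causal, since $g_j$ depends only on earlier blocks. By (7), $\|z_t\|\le CK$ on $(s,T/2]$ and $\|z_t\|\le CMK3^N$ on $(T/2,T+n]$.

The constant $M\ge1$ is fixed at the end of Step 2. Until then, $c$ and $C$ do not depend on it. All probabilistic claims below hold with probability $1-o(1)$. Notice that $N\to\infty$.

**Step 1: the fitted values are small.** For $t\in\mathcal P$, let
$$\omega_t=(w_{t-n},\dots,w_{t-1},\eta_{t-n},\dots,\eta_t).$$
These vectors are i.i.d., bounded and zero mean, with positive definite covariance. No pulse occurs in $[t-n,t-1]$, and $A_K^n=0$. Hence
$$x_t=\sum_{i=1}^nA_K^{i-1}(B_*\eta_{t-i}+w_{t-i}).$$
For every $\lambda$, we can therefore write
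$$\lambda^\top z_t=\nu(\lambda)^\top\omega_t+\lambda_u^\top r_t,\qquad t\in\mathcal P. \tag{8}$$
The block of $\nu(\lambda)$ multiplying $w_{t-1}$ is $\lambda_x+K\lambda_{u,1}\psi$. The block multiplying $\eta_t$ is $\lambda_u$. Thus $\|\lambda\|\le3K\|\nu(\lambda)\|$.

By the law of large numbers, $\sum_{t\in I_0}\omega_t\omega_t^\top\succeq cTI$. So, for all $\lambda$,
$$\lambda^\top V_T\lambda\ge cT\|\nu(\lambda)\|^2\ge cs\|\lambda\|^2.$$
Let $\Delta^\top$ be the first row of the error, and put $\nu=\nu(\Delta)$. Apply (4) with $\varrho=cs$ and $\delta=e^{-N}$. Its right side is at most $C(N+\log K+\log M)$, which is eventually at most $CN$. Therefore,
$$\|f\|^2\le CN,\qquad\|\nu\|^2\le CN/T. \tag{9}$$

**Step 2: the fit follows the recorded noise.** Consider the combination of regressors
$$y_t=K\psi^\top x_t-u_{t,1}+\gamma u_{t,2}.$$
Put $y_t^0=y_t$ for $t\le s$, and $y^0_t=\gamma\eta_{t,2}-\eta_{t,1}$ for $t>s$. Then $y_t=y^0_t+MD_j$ on $I_j$ for $j\ge1$, and $y_t=y^0_t$ elsewhere. Since $s$ is quiet,
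$$\|y^0\|^2\le C(K^2s+T)\le CT.$$

Separate the terms containing $\gamma$ by writing $y^0=y'+\gamma y''$. Both $\langle y',\epsilon\rangle$ and $\langle y'',\epsilon\rangle$ are martingale sums with variance at most $CT$. Chebyshev's inequality gives $|\langle y^0,\epsilon\rangle|\le\sqrt{TN}$. By (3) and (9),
$$M\sqrt\ell\sum_{j=1}^ND_j\big([\epsilon]_j-[f]_j\big)=\langle y^0,f-\epsilon\rangle\le C\sqrt{TN}. \tag{10}$$

The variables $[\epsilon]_j$ are i.i.d., with a fixed positive variance and uniformly bounded fourth moments. Hölder's inequality gives $\mathbb E|[\epsilon]_j|\ge c$. By Chebyshev's inequality,
$$\sum_jD_j[\epsilon]_j\ge\tfrac12\sum_j|[\epsilon]_j|\ge cN.$$
Since $\sqrt{TN/\ell}\le CN$, (10) yields $\frac32\sum_j|[f]_j|\ge(c-C/M)N$. Fixing $M$ large, we obtain
$$\sum_{j=1}^N|[f]_j|\ge cN. \tag{11}$$

**Step 3: this forces a large error.** Put $X=M\sqrt\ell\,\Delta_{u,1}$ and $Z=M\sqrt\ell\,3^N(\gamma\Delta_{u,1}+\Delta_{u,2})$. By (8),
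$$[f]_j=\nu^\top[\omega]_j+3^{j-N}Z-D_jX. \tag{12}$$
Chebyshev's inequality gives $\sum_j\|[\omega]_j\|\le CN$. Hence, by (9),
$$\sum_j|\nu^\top[\omega]_j|\le CN\sqrt{N/T}=o(N).$$

Since $|[f]_N|\le\|f\|\le C\sqrt N$, the case $j=N$ of (12) gives $|Z|\le|X|+o(N)$. Summing absolute values in (12) and using (11),
$$cN\le o(N)+\tfrac32|Z|+\tfrac32N|X|\le o(N)+3N|X|.$$
Thus $|X|\ge c$, that is, $|\Delta_{u,1}|\ge c\sqrt{N/T}$.

Finally, $\Delta_x+K\Delta_{u,1}\psi$ is a block of $\nu$. Since $K\to\infty$ and $T=2sK^2$,
$$\|\Delta_x\|\ge K|\Delta_{u,1}|-\|\nu\|\ge(cK-C)\sqrt{N/T}\ge c\sqrt{N/s}.\qquad∎$$

### 3.5 Proof of Lemma 3.6

The normal form is now a single chain:
$$x_{t+1,i}=x_{t,i+1}+w_{t,i}\quad(i<n),\qquad\chi_{t+1}=u_t+\epsilon_t,$$
where $\chi_t=x_{t,n}$ and $\epsilon_t=w_{t,n}$. Let $M$ be a bound on $|\eta_t|+|\epsilon_t|$.

**The episode.** Set $u_{s+1}=3M+\eta_{s+1}$. For $t\in I=\{s+2,\dots,T\}$, use
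$$u_t=g_t\chi_t+\eta_t,\qquad g_{s+2}=5,\qquad g_{t+1}=g_t+\epsilon_t/\chi_t.$$
We have $2M\le\chi_{s+2}\le4M$. Induction gives $|g_{t+1}-5|\le\frac12\sum_{i\ge0}3^{-i}<1$ and $3\chi_t\le\chi_{t+1}\le7\chi_t$ for $t\in I$. This proves the bound on $\|z_t\|$.

**The error.** Put $\gamma=g_{T+1}$ and $y_t=\gamma\chi_t-u_t$. For $t\in I$,
$$y_t=\epsilon_t+\sum_{i=t+1}^T\frac{\chi_t}{\chi_i}\epsilon_i-\eta_t.$$
Thus $|y_t|\le C$ on $I$. Since $0<\chi_t/\chi_i\le3^{t-i}$, the Cauchy–Schwarz inequality gives
$$\sum_{t\in I}y_t\epsilon_t\ge\tfrac12\sum_{t\in I}\epsilon_t^2-\sum_{t\in I}\eta_t\epsilon_t.$$
Since $s$ is quiet, $\sum_{t\le s+1}z_t\epsilon_t$ has second moment at most $Cs$. By Chebyshev's inequality, $\langle y,\epsilon\rangle\ge cN$ with probability $1-o(1)$.

Next, $\chi_{t+1}=\gamma\chi_t+O(1)$ for $s-n\le t\le T$. On $I$ this follows from $|y_t|\le C$, and before $I$ both sides are bounded. Also $x_{t,n-i}=\chi_{t-i}+O(1)$. Therefore,
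$$z_t=\chi_tv+O(1)\quad(t\in I),\qquad v=(\gamma^{1-n},\dots,\gamma^{-1},1,\gamma).$$

Let $\Delta^\top$ be the last row of the error. Since $|f_T|\le\|\epsilon\|\le C\sqrt s$, we get $|\Delta^\top v|\chi_T\le C\sqrt s+C\|\Delta\|$. The geometric growth of $\chi_t$ then gives
$$\sum_{t\in I}|f_t|\le C\sqrt s+Cs\|\Delta\|.$$
Quietness gives $\sum_{t\le s+1}|y_tf_t|\le Cs\|\Delta\|$. By (3),
$$cN\le\langle y,f\rangle\le C\sqrt s+Cs\|\Delta\|.$$
Hence $\|\Delta\|\ge c\varepsilon$ for large $s$. ∎

## 4. Applications to estimation beyond the threshold

This section shows that the half-exponential threshold is a limitation of least squares and not of the data. By (2), $\hat B_T$ is consistent under all subexponential growth. The damage occurs when large recent inputs transfer its small error to $\hat A_T$. This suggests keeping $\hat B_T$ and estimating $A_*$ from the *oldest* samples only.

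Let $\hat E(t)=e+t+\sum_{i=1}^t\|z_i\|^2$. Choose $s\in\{1,\dots,T\}$ to minimize
$$\rho_T(s)=\frac{\log\hat E(s)}s+\frac{\hat E(s)}s\cdot\frac{\log\hat E(T)}T,$$
and define
$$\check A_T\in\arg\min_A\sum_{t=1}^s\|x_{t+1}-Ax_t-\hat B_Tu_t\|^2.$$
This estimator needs no knowledge of the envelope, the policy, or the noise laws.

**Corollary 4.1.** *Suppose $\log b(t)=o(t)$. For every system and every $b$-admissible policy, a.s. $(\check A_T,\hat B_T)\to\theta_*$ and*
$$\|\check A_T-A_*\|^2=O\Big(\min_{1\le s\le T}\Big\{\frac{1+\log E(s)}s+\frac{b(s)^2\log E(T)}T\Big\}\Big).$$

*Proof.* Admissibility gives $\hat E=O(E)$, so $\min_s\rho_T(s)$ is at most of the stated order. This minimum tends to zero: first fix a large $s$, then let $T\to\infty$. Since $\rho_T(s)\ge1/s$, the selected $s$ tends to infinity.

Let $X_s=\sum_{t\le s}x_tx_t^\top$. Apply (5), (4) and Lemma 3.4 with $\varrho=1$ and failure probabilities $T^{-2}$ or $s^{-2}$. By the Borel–Cantelli lemma, a.s. for all large $T$ and all large $s$,
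$$\|\hat B_T-B_*\|^2\le\frac{C\log\hat E(T)}T,\qquad X_s\succeq csI,\qquad\Big\|\sum_{t\le s}w_tx_t^\top X_s^{-1/2}\Big\|^2\le C\log\hat E(s).$$
The normal equations give
$$\check A_T-A_*=\sum_{t\le s}w_tx_t^\top X_s^{-1}+(B_*-\hat B_T)\sum_{t\le s}u_tx_t^\top X_s^{-1}.$$
Further, $\|\sum_{t\le s}u_tx_t^\top X_s^{-1/2}\|^2\le\sum_{t\le s}\|u_t\|^2\le\hat E(s)$. Hence $\|\check A_T-A_*\|^2\le C\rho_T(s)$. ∎

For $b(t)=t^\alpha$, the choice $s=\tau(T)$ gives error $O(T^{-1/(2+4\alpha)}\sqrt{\log T})$. For $b(t)=e^{t^\beta}$, take $s^\beta$ to be a small multiple of $\log T$. This gives error $O((\log T)^{-(1-\beta)/(2\beta)})$, which tends to zero even under the policies that make the LSE error unbounded.

## 5. Conclusion

This paper determines how far the bounded-trajectory assumption can be relaxed in least squares identification under arbitrary policies with i.i.d. excitation. For controllable systems, the limit is exponential growth with one input and half-exponential growth with several. Refitting on an initial segment recovers consistency throughout the subexponential range.

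The policies that defeat least squares are tailored to the system and act at sparse times, so the results describe the worst case. Open directions include (i) the threshold for time-invariant or system-independent policies, (ii) the threshold for uncontrollable systems, (iii) the dependence of the constants on the dimensions, and (iv) the optimal rate over all estimators under superpolynomial growth.

## Appendix A. Proof of Lemma 3.4

We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states the following. Let $\beta_t$ be scalar, adapted and conditionally $\sigma$-sub-Gaussian, let $h_t\in\mathbb R^d$ be predictable, and let $\bar V=\varrho I+\sum_{t\le T}h_th_t^\top$. Then, with probability at least $1-\delta$,
$$\Big\|\bar V^{-1/2}\sum_{t\le T}\beta_th_t\Big\|^2\le\sigma^2\big(\log\det(\bar V/\varrho)+2\log(1/\delta)\big).$$
The right side is at most $C\Lambda$. Applying this to each coordinate of $\xi_t$ and using the Cauchy–Schwarz inequality proves (i).

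For (ii), apply Hoeffding's inequality entrywise. If $T\ge C\log(e/\delta)$, it gives $\sum_{t\le T}\xi_t\xi_t^\top\succeq2cTI$ with probability at least $1-\delta/2$. Put $Y^2=\mu^\top\bar V\mu$ with $Y\ge0$. Expanding the square and using (i), the left side of (ii) is at least
$$2cT\|\nu\|^2-2C\sqrt\Lambda\,\|\nu\|Y+Y^2\ge(2cT-C^2\Lambda)\|\nu\|^2.$$
This is at least $cT\|\nu\|^2$ once $T\ge C^2\Lambda/c$. ∎
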